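# Renormings with the Fixed Point Property for Mappings of Asymptotically Nonexpansive Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the existence of fixed points for continuous mappings of asymptotically nonexpansive type, a class which contains the asymptotically nonexpansive mappings in the intermediate sense. We prove that a separable Banach space has an equivalent norm for which every such self-mapping of a weakly compact convex set has a fixed point if and only if it contains no copy of $c_0$. We then remove compactness in two nonreflexive settings: Lin's renorming of $\ell_1$, and an explicit renorming of $L_1$ arbitrarily close to the usual norm. In both, every such self-mapping of a closed convex set with a bounded orbit has a fixed point. The result for $\ell_1$ solves a problem of Barroso and da Silva.

**Mathematics Subject Classifications:** 47H09, 47H10, 46B03

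**Keywords:** Asymptotically nonexpansive mapping in the intermediate sense; asymptotically nonexpansive type; common fixed point; renorming

## 1 Introduction and Preliminaries

Let $X$ and $Y$ be real Banach spaces and $A:X\to Y$ a bounded linear operator. Given mappings $S$ and $T$ with fixed point sets $F(S)\subset X$ and $F(T)\subset Y$, the split common fixed point problem asks for a point of
$$\Gamma=\{q\in F(S): Aq\in F(T)\}.\tag{1.1}$$
Ma and Zhao [1] studied an iteration for (1.1) in Hilbert spaces, for mappings which are asymptotically quasi-nonexpansive in the intermediate sense. Like most convergence theorems for such classes, theirs assumes that fixed points exist. We ask in which spaces their existence can be proved.

Let $C\subset X$ be nonempty, closed and convex, and let $T:C\to C$. The mapping $T$ is *asymptotically nonexpansive* [2] if the Lipschitz constants of $T^n$ are bounded by a sequence tending to $1$. It is *asymptotically nonexpansive in the intermediate sense* [3] if it is continuous and
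$$\limsup_{n\to\infty}\ \sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le0.\tag{1.2}$$
It is *of asymptotically nonexpansive type* [4] if
$$\limsup_{n\to\infty}\ \sup_{y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le0,\quad\forall x\in C.\tag{1.3}$$
On bounded sets each of these classes is contained in the next.

For bounded $C$ and continuous $T$ satisfying (1.3), fixed points were obtained by Kirk [4] when the characteristic of convexity is less than $1$. Xu [5] treated nearly uniformly convex spaces, and Li and Sims [6] treated uniform normal structure. All these hypotheses imply reflexivity.

Much more is known for nonexpansive mappings. Every reflexive space has their fixed point property [7]. Every separable space can be renormed to have it on weakly compact convex sets [8], although the usual norm of $L_1$ fails even there [9]. Lin [10] renormed $\ell_1$ to have it on all bounded closed convex sets. His method was extended to other spaces, including certain subspaces of $L_1$, in [11]; see also [12].

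For the asymptotic classes, Dowling, Lennard and Turett [13] showed that every space containing $c_0$ admits a fixed point free asymptotically nonexpansive mapping on some bounded closed convex set. Barroso and da Silva [14, Problem 1] asked whether Lin's space admits, on such a set, a fixed point free mapping with
$$\|T^nx-T^ny\|\le\kappa_n\|x-y\|^{\alpha_n},\qquad \alpha_n\in(0,1),\quad\alpha_n\to1,\quad\kappa_n\to1.\tag{1.4}$$

We prove the following for continuous mappings satisfying (1.3).

* On weakly compact convex sets, a nonuniform geometric condition guarantees a fixed point (Theorem 2.1).
* For separable spaces and weakly compact convex sets, a copy of $c_0$ is the only obstruction to a renorming with the fixed point property (Theorem 2.2).
* In Lin's space and in a renorming of $L_1$, a bounded orbit suffices (Theorems 2.3 and 2.4). In particular, the question in [14] has a negative answer.

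The main tool is a maximal family of convex sets which orbits eventually do not leave. It replaces the minimal weakly compact sets used in [4, 5], and it requires no compactness.

To obtain common fixed points at the same time, we use semigroups. Let $\Sigma$ be a commutative semigroup of self-mappings of $C$ containing the identity, directed by $V\ge U$ if $V\in U\Sigma$. We call $\Sigma$ *of asymptotically nonexpansive type* if
$$\varepsilon_U(x):=\sup_{y\in C}\big(\|Ux-Uy\|-\|x-y\|\big)\to0\quad\text{along }\Sigma,\quad\forall x\in C.\tag{1.5}$$
A point $z\in C$ is a *limit fixed point* if $Uz\to z$ along $\Sigma$.

**Proposition 1.1.** *Suppose that every commutative semigroup of asymptotically nonexpansive type on $C$ with a bounded orbit has a limit fixed point.*

*(a) If $T:C\to C$ satisfies (1.3), has a bounded orbit and has a continuous iterate $T^m$, $m\ge1$, then $F(T)\ne\emptyset$.*

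*(b) If $C$ is bounded, then finitely many commuting self-mappings of $C$ which are asymptotically nonexpansive in the intermediate sense have a common fixed point.*

**Proof.** A limit fixed point $z$ is fixed by every continuous $W\in\Sigma$, because $WUz$ tends both to $Wz$ and to $z$.

For (a), take $\Sigma=\{T^n:n\ge0\}$. Then $T^mz=z$, and $Tz=T^{km+1}z\to z$.

For (b), let $\Sigma$ be generated by $T_1,\dots,T_m$. Every $U\ge(T_1\cdots T_m)^n$ is a product of powers of the $T_i$ with all exponents at least $n$. Adding the $m$ errors in (1.2) gives (1.5). ∎

For the rest of this section, $\Sigma$ satisfies (1.5) and has a bounded orbit $\Sigma x_0$. Call $K\subset C$ *absorbing* if it is nonempty, bounded and convex, and if for each $x\in K$ we have $Ux\in K$ for all large $U$. A nonempty intersection of two absorbing sets is absorbing.

Absorbing sets exist. Indeed, the convex function $f(z)=\limsup_V\|z-Vx_0\|$ satisfies $f(Uz)\le f(z)+\varepsilon_U(z)$, so each nonempty set $\{z\in C:f(z)<\alpha\}$ is absorbing.

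A *maximal family* is a family $\mathcal G$ of absorbing sets which is maximal with respect to the finite intersection property. By Zorn's lemma, every absorbing set belongs to one. Such a family is closed under finite intersections, and it contains every absorbing set which meets all its members. We take limits along $\mathcal G$ as along a filter base. A statement holds *$\mathcal G$-eventually* if it holds on some member of $\mathcal G$. Put
$$r_{\mathcal G}(z)=\limsup_{y\to\mathcal G}\|z-y\|,\qquad d(\mathcal G)=\sup_{K\in\mathcal G}\ \inf_{z\in K}r_{\mathcal G}(z).\tag{1.6}$$
We write $r$ and $d$ when $\mathcal G$ is understood. The function $r$ is convex and $1$-Lipschitz, and
$$\|z-z'\|\le r(z)+r(z').\tag{1.7}$$

**Lemma 1.2.** *Each nonempty set $\{z\in C:r(z)<\alpha\}$ is absorbing, and $\lim_{z\to\mathcal G}r(z)=d$.*

**Proof.** For $K\in\mathcal G$ and $U\in\Sigma$, put $K_U=K\cap\operatorname{conv}U(K)$. If $x\in K$ and $Vx\in K$ for $V\ge V_0$, then $Vx\in K_U$ for $V\ge UV_0$. Hence $K_U$ is absorbing. Starting from $x\in K\cap K'$ shows that $K_U$ meets each $K'\in\mathcal G$, so $K_U\in\mathcal G$. Moreover,
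$$\sup_{y\in K_U}\|Uz-y\|\le\sup_{y\in K}\|Uz-Uy\|\le\sup_{y\in K}\|z-y\|+\varepsilon_U(z).$$
Therefore $r(Uz)\le r(z)+\varepsilon_U(z)$. Together with (1.7), this proves the first assertion.

If $\alpha>d$, then $\{r<\alpha\}$ meets every member of $\mathcal G$, so it belongs to $\mathcal G$. Thus $\limsup_{\mathcal G}r\le d=\liminf_{\mathcal G}r$. ∎

For an absorbing set $K$, put $d_K=\inf\{d(\mathcal G):K\in\mathcal G\}$.

**Lemma 1.3.** *If $d_K=0$ for every absorbing set $K$, then $\Sigma$ has a limit fixed point.*

**Proof.** If $K\in\mathcal G$ and $d(\mathcal G)<\alpha$, then $K\cap\{r<\alpha\}$ is absorbing and has diameter at most $2\alpha$. So there are absorbing sets $K_1\supset K_2\supset\cdots$ with diameters tending to $0$. Let $z$ be the common point of their closures. For $x\in K_i$ and large $U$,
$$\|Uz-z\|\le\|Uz-Ux\|+\|Ux-z\|\le2\operatorname{diam}K_i+\varepsilon_U(z).$$
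Hence $Uz\to z$. ∎

**Lemma 1.4.** *The semigroup $\Sigma$ has a limit fixed point if the following two conditions hold.*

*(A) For all maximal families $\mathcal G$ and $\mathcal G'$,*
$$\limsup_{z\to\mathcal G'}r_{\mathcal G}(z)\ge\tfrac12\big(d(\mathcal G)+d(\mathcal G')\big).$$

*(B) Whenever $K_0$ is absorbing and $d_{K_0}>0$, there are an absorbing set $K_1\subset K_0$ and $q\in(0,1)$ such that $\inf_{K_1}r_{\mathcal G}\le q\,d(\mathcal G)$ for every maximal family $\mathcal G\ni K_1$.*

**Proof.** Suppose that $d_{K_0}>0$, and take $K_1$ and $q$ from (B). Every maximal family $\mathcal G\ni K_1$ contains $K_0$, so $d(\mathcal G)\ge d_{K_0}$. By (B) and Lemma 1.2, the set
$$K_1\cap\{r_{\mathcal G}<\tfrac12(1+q)d(\mathcal G)\}$$
is absorbing. A maximal family $\mathcal G'$ containing it also contains $K_1$, and (A) gives $d(\mathcal G')\le q\,d(\mathcal G)$. Repeating this contradicts the lower bound $d_{K_0}$. So Lemma 1.3 applies. ∎

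A norm has the *generalized Gossez–Lami Dozo property* (GGLD) [15] if
$$x_n\rightharpoonup0,\quad\|x_n\|\to1\quad\Longrightarrow\quad\limsup_{m\to\infty}\limsup_{n\to\infty}\|x_m-x_n\|>1.\tag{1.8}$$
This holds whenever Bynum's coefficient $WCS(X)$ exceeds $1$, and so in all the spaces treated in [4, 5, 6].

**Lemma 1.5** [16]. *If the sums $\sum_{n\in F}x_n$ over all finite sets $F$ are bounded and $\|x_n\|\not\to0$, then $X$ contains an isomorphic copy of $c_0$.*

## 2 Main Results

**Theorem 2.1.** *Let $X$ have GGLD, and let $C\subset X$ be nonempty, weakly compact and convex. Then every commutative semigroup of asymptotically nonexpansive type on $C$ has a limit fixed point.*

**Proof.** By Lemma 1.3, it is enough to show that $d=0$ for each maximal family $\mathcal G$. The convex set $K_\infty=\bigcap_{K\in\mathcal G}\overline K$ is nonempty by weak compactness. Lemma 1.2 gives $r=d$ on $K_\infty$.

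We use the classical averaging argument for diametral points. Let $z_1,\dots,z_n\in K_\infty$ have mean $\bar z$. Choose an ultrafilter $\mathcal U\supset\mathcal G$ on $C$ with $\lim_{y\to\mathcal U}\|\bar z-y\|=d$. Each limit $\lim_{y\to\mathcal U}\|z_i-y\|$ is at most $d$, so by convexity all of them equal $d$.

By compactness of the space of ultrafilters, there is a single $\mathcal U\supset\mathcal G$ for which this holds at every point of $K_\infty$. Its weak limit $z$ lies in $K_\infty$. Hence $\lim_{y\to\mathcal U}\|z-y\|=d$.

Put $\Phi_0=\emptyset$. Inductively choose $y_n\in C$ so that
$$\big|\,\|y_n-z\|-d\,\big|<\tfrac1n,\qquad r(y_n)<d+\tfrac1n,$$
$$\|y_m-y_n\|<d+\tfrac1m\quad(m<n),\qquad|\varphi(y_n-z)|<\tfrac1n\quad(\varphi\in\Phi_{n-1}).$$
This is possible because each condition on $y_n$ defines a member of $\mathcal U$. Then choose a finite set $\Phi_n\supset\Phi_{n-1}$ in the unit ball of $X^*$ such that $\max_{\varphi\in\Phi_n}|\varphi(v)|\ge\|v\|/2$ on $\operatorname{span}\{y_i-z:i\le n\}$.

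A weak cluster point of $\{y_n-z\}$ lies in the closed span of this sequence and is annihilated by every $\Phi_n$. So it is $0$, and $y_n-z\rightharpoonup0$. If $d>0$, the sequence $(y_n-z)/d$ contradicts (1.8). ∎

**Theorem 2.2.** *For a separable Banach space $X$, the following are equivalent.*

*(a) $X$ contains no isomorphic copy of $c_0$.*

*(b) For each $\varepsilon>0$ there is a norm $N$, with $\|x\|\le N(x)\le(1+\varepsilon)\|x\|$, for which every commutative semigroup of asymptotically nonexpansive type on a nonempty weakly compact convex set has a limit fixed point.*

*(c) For some equivalent norm, every continuous self-mapping of asymptotically nonexpansive type of a nonempty weakly compact convex set has a fixed point.*

**Proof.** Proposition 1.1 shows that (b) implies (c). Step 1 proves that (a) implies (b). Steps 2 and 3 prove that (c) implies (a).

**Step 1.** The form of the norm, and its use to detect $c_0$, are due to Odell and Schlumprecht [17]. Let $\{c_i\}$ be dense in $X$, and take $w_i>0$ with $2\sum_i w_i(1+\|c_i\|)\le\varepsilon$. Define
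$$N(x)=\|x\|+\sum_iw_i\Big(\big\|x+\|x\|c_i\big\|+\big\|x-\|x\|c_i\big\|\Big).\tag{2.1}$$
The function $(x,\lambda)\mapsto\|x+\lambda c\|+\|x-\lambda c\|$ is a seminorm, even in $\lambda$ and hence nondecreasing for $\lambda\ge0$. So $N$ is a norm, and it has the stated bounds. By Theorem 2.1, it remains to prove GGLD.

Suppose that $x_n\rightharpoonup0$, $N(x_n)\to1$ and $\limsup_m\limsup_nN(x_m-x_n)\le1$. Taking limits along a free ultrafilter, put
$$\tau(c)=\lim_n\|c-x_n\|,\qquad\sigma(c)=\lim_m\tau(c+x_m).$$
Both functions are $1$-Lipschitz. Since $\tau$ is convex, it is weakly lower semicontinuous, and so $\sigma\ge\tau$. With $s=\tau(0)>0$ and $t=\sigma(0)\ge s$, our assumption gives
$$t+\sum_iw_i\big(\sigma(tc_i)+\sigma(-tc_i)\big)\le s+\sum_iw_i\big(\tau(sc_i)+\tau(-sc_i)\big).$$
The function $\lambda\mapsto\tau(\lambda c)+\tau(-\lambda c)$ is nondecreasing on $[0,\infty)$, so each summand on the left is at least the corresponding one on the right. Hence $t=s$ and $\sigma(sc_i)=\tau(sc_i)$ for all $i$. By density, $\sigma=\tau$.

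We can therefore choose $m_1<m_2<\cdots$ with $\tau(c+x_{m_k})<\tau(c)+2^{-k}$ whenever $c$ is the sum of a subset of $x_{m_1},\dots,x_{m_{k-1}}$. Every finite sum $c$ of distinct terms of $\{x_{m_k}\}$ then satisfies $\|c\|\le\tau(c)\le s+1$. By Lemma 1.5, this contradicts (a).

**Step 2.** Let $X$ contain a sequence $\{f_i\}$ equivalent to the basis of $c_0$, and let $\|\cdot\|$ be any equivalent norm. We construct a weakly null curve, starting from James's blocking argument [18].

Let $M_k$ be the supremum of $\|\sum_{i\ge k}a_if_i\|$ over finite sums with $|a_i|\le1$. Then $M_k$ decreases to some $M>0$. Choose successive blocks $b_n$ with coefficients in $[-1,1]$ and $\|b_n\|\to M$, and put $e_n=b_n/M$. Then $e_n\rightharpoonup0$, $\|e_n\|\to1$, and
$$\limsup_{k\to\infty}\ \sup\Big\{\Big\|\sum_{n\in F}a_ne_n\Big\|:\ |F|\le4,\ \min F\ge k,\ |a_n|\le1\Big\}\le1.\tag{2.2}$$

Take norm-one functionals $\varphi_n$ with $\varphi_n(e_n)=\|e_n\|$. After passing to a subsequence, they converge weak\* to some $\varphi$. If $\varphi\ne0$, choose $v$ with $\varphi(v)=1$ and replace $e_n$ by $e_n-\varphi(e_n)v$. This change tends to $0$ in norm, so it preserves (2.2), weak nullity and $\varphi_n(e_n)\to1$. In either case $\varphi(e_n)=0$ for all $n$. Passing to a further subsequence, we may assume that the $e_n$ are linearly independent and that $\varphi_n(e_{n\pm1})\to0$.

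Let $g:[0,\infty)\to X$ be the polygonal curve through
$$e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\ e_3,\ \dots,$$
with each edge traversed in unit time. It is injective and Lipschitz, and $g(s)\rightharpoonup0$ as $s\to\infty$. By Krein's theorem its closed convex hull $C$ is weakly compact. From (2.2),
$$\limsup_{s,t\to\infty}\|g(s)-g(t)\|\le1.\tag{2.3}$$
Every point of the curve has the form $e_n+\lambda e_{n\pm1}$ with $\lambda\in[0,1]$, and $\varphi_n(x)\to\varphi(x)=0$ for $x\in C$. Applying $\varphi_n$ gives
$$\liminf_{s\to\infty}\|g(s)-x\|\ge1,\quad\forall x\in C.\tag{2.4}$$

**Step 3.** We retract $C$ onto the curve and move along it, as in Klee's construction [19]. By (2.4), $g$ is a homeomorphism onto a closed subset of $C$. Tietze's theorem gives a continuous $\rho_0:C\to[0,\infty)$ with $\rho_0(g(s))=s$. With $1/0=\infty$, define
$$\rho(y)=\min\Big\{\rho_0(y),\ \frac1{\|y-g(\rho_0(y))\|}\Big\},\qquad Ty=g\Big(\sqrt{\rho(y)^2+1}\Big).$$
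Then $T$ is continuous and $\rho(g(s))=s$, so $T^ny=g(\sqrt{\rho(y)^2+n})$. Since $\rho(Ty)>\rho(y)$, the mapping $T$ has no fixed point.

Fix $x\in C$ and $\eta>0$. By (2.4), there is $R\ge1/\eta$ with $\|g(s)-x\|\ge1-\eta$ for $s\ge R$.

* If $\rho(y)\ge R$, then $y$ is within $\eta$ of such a point $g(s)$, so $\|x-y\|\ge1-2\eta$. By (2.3), $\|T^nx-T^ny\|\le1+\eta$ for large $n$, uniformly in $y$.
* On the set $\{\rho<R\}$, we have $\|T^nx-T^ny\|\to0$ uniformly, because $g$ is Lipschitz.

The upper limit in (1.3) is thus at most $3\eta$. So $T$ satisfies (1.3), and (c) fails. ∎

We now turn to sets which need not be weakly compact. Let $0<\gamma_1\le\gamma_2\le\cdots<1$ with $\gamma_k\to1$. Lin's norm on $\ell_1$ is
$$\|x\|=\sup_k\gamma_kp_k(x),\qquad p_k(x)=\sum_{j\ge k}|x_j|.\tag{2.5}$$
In the next two proofs, the idea of mixing in a small multiple of a point chosen in advance comes from Lin [10].

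**Theorem 2.3.** *Give $\ell_1$ the norm (2.5). Then every commutative semigroup of asymptotically nonexpansive type on a closed convex set, with a bounded orbit, has a limit fixed point.*

**Proof.** We check the conditions of Lemma 1.4 in four steps.

**Step 1.** We bound $r$ from below. For a maximal family $\mathcal G$, put
$$a=a(\mathcal G)=\lim_{k\to\infty}\ \limsup_{y\to\mathcal G}p_k(y).$$
The sets $\{y\in K:p_k(y)>a-1/k\}$, for $K\in\mathcal G$ and $k\ge1$, form a filter base. Let $\mathcal U$ be an ultrafilter containing them, and let $h=h(\mathcal G)\in\ell_1$ be its coordinatewise limit. Then $\lim_{\mathcal U}p_l(y)\ge a$ for all $l$. For $l>k$,
$$p_k(z-y)\ge\sum_{k\le j<l}|z_j-y_j|+p_l(y)-p_l(z).$$
Letting $y\to\mathcal U$ and then $l\to\infty$, we obtain
$$r_{\mathcal G}(z)\ge\gamma_k\big(p_k(z-h)+a\big),\quad\forall k\ge1.\tag{2.6}$$
Take the upper limit along a maximal family $\mathcal G'$ and let $k\to\infty$. This gives
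$$\limsup_{z\to\mathcal G'}r_{\mathcal G}(z)\ge a(\mathcal G)+a(\mathcal G').\tag{2.7}$$
In particular $d\ge2a$, by Lemma 1.2.

**Step 2.** We prove an averaging estimate. Fix an absorbing set $K_*$, an integer $l$ and $\delta>0$. Since $K_*$ is bounded, it can be split into $n=n(K_*,l,\delta)$ cells such that $\sum_{j<l}|y_j-y'_j|\le\delta$ whenever $y,y'$ are in the same cell.

Suppose that $K_*\in\mathcal G$ and $\limsup_{y\to\mathcal G}p_l(y-v)\le b$ for some $v\in\ell_1$. We claim that for every $K\in\mathcal G$ and $\eta>0$ there is $w\in K$ such that, $\mathcal G$-eventually in $y$,
$$\|w-y\|\le d+\eta,\qquad\gamma_kp_k(w-y)\le\Big(1-\frac1n\Big)d+\frac{\gamma_k(2b+\delta)}n+\eta\quad\forall k.\tag{2.8}$$

Shrink $K$ so that $K\subset K_*$, and so that $r(y)<d+\eta$ and $p_l(y-v)<b+\eta/2$ on $K$. Choose $w_i\in K$ in the $i$th cell if that cell meets $K$, and arbitrarily in $K$ otherwise. Let $w$ be the mean of $w_1,\dots,w_n$.

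We have, $\mathcal G$-eventually, $y\in K$ and $\|w_i-y\|<d+\eta$ for all $i$. For the index $i$ of the cell containing $y$, we also have $\|w_i-y\|_1\le\delta+2b+\eta$. Averaging proves (2.8).

**Step 3.** We prove (A). Given $\mathcal G$ and $\delta>0$, apply Step 2 with any $K_*\in\mathcal G$, $v=0$, $b=a+\delta$ and $l$ large enough. Since $K$ and $\eta$ are arbitrary,
$$d\le\Big(1-\frac1n\Big)d+\frac{2a+3\delta}n.$$
Thus $d\le2a+3\delta$ for every $\delta>0$, and so $d=2a$. Now (2.7) is (A).

**Step 4.** We prove (B). Let $d_0=d_{K_0}>0$. Choose $\mathcal G_1\ni K_0$ with $d(\mathcal G_1)<\frac98d_0$, and put
$$K_1=K_0\cap\{r_{\mathcal G_1}<\tfrac98d_0\}.$$
This set is absorbing, and its diameter is at most $3d_0$. By (2.6), every $y\in K_1$ satisfies
$$p_k\big(y-h(\mathcal G_1)\big)\le\frac{9d_0}{8\gamma_k}-\frac{d_0}2.$$
The right side tends to $\frac58d_0$. Fix $x\in K_1$. Since $p_k(x-h(\mathcal G_1))\to0$, there is $J$ with
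$$p_k(x-y)\le\tfrac34d_0,\quad\forall k\ge J,\ \forall y\in K_1.\tag{2.9}$$
As $\gamma_J<1$, we can choose $l$, $\delta>0$ and $\theta\in(0,1)$ with
$$\gamma_J\big(2/\gamma_l-1+\delta/d_0\big)\le1-\theta.$$
Put $n=n(K_1,l,\delta)$ and $\lambda=\theta/(4n)$.

Now let $\mathcal G$ be any maximal family containing $K_1$, so that $d\ge d_0$. By (2.6) and Lemma 1.2, Step 2 applies with $K_*=K=K_1$, $v=h(\mathcal G)$ and $b=d/\gamma_l-d/2$. Take $w$ from (2.8), and put $z=(1-\lambda)w+\lambda x\in K_1$. Then, $\mathcal G$-eventually,
$$\gamma_kp_k(z-y)\le
\begin{cases}
(1-\theta/n+3\lambda)d+\eta=(1-\lambda)d+\eta,&k<J,\\
(1-\lambda)d+\frac34\lambda d+\eta,&k\ge J.
\end{cases}$$
Since $\eta$ is arbitrary, $\inf_{K_1}r_{\mathcal G}\le(1-\lambda/4)d$. The number $\lambda$ does not depend on $\mathcal G$, so (B) holds. ∎

Bounded sets in $L_1$ need not be compact in measure, so the covering argument of Step 2 is unavailable there. We replace it by strict convexity, in the spirit of Visintin [20].

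Let $(\Omega,P)$ be a probability space and $(E,|\cdot|)$ a uniformly convex Banach space, for example $E=\mathbb R$. On $L_1(\Omega;E)$ put $\gamma_k=1-\frac1{2k}$ and
$$p_k(x)=\sup_{P(D)\le1/k}\int_D|x|,\qquad N_1(x)=\sup_k\gamma_kp_k(x),\qquad N_2(x)=\frac12\int_\Omega\sqrt{|x|^2+\|x\|_1^2}.$$
Norms of the form $N_1$ appear in [11]. For $0<\beta<\frac12$, define
$$\|x\|^2=(1-2\beta)\|x\|_1^2+\beta N_1(x)^2+\beta N_2(x)^2.\tag{2.10}$$
Since $\int_D|x|+(1-P(D))\|x\|_1\le2N_2(x)\le2\|x\|_1$, we have
$$N_1\le N_2\le\|\cdot\|_1,\qquad\max\big\{N_1,\sqrt{1-2\beta}\,\|\cdot\|_1\big\}\le\|\cdot\|\le\|\cdot\|_1.\tag{2.11}$$

**Theorem 2.4.** *Let $E$ be uniformly convex, and give $L_1(\Omega;E)$ the norm (2.10). Then every commutative semigroup of asymptotically nonexpansive type on a closed convex set, with a bounded orbit, has a limit fixed point.*

**Proof.** We again use Lemma 1.4.

**Step 1.** We show that every maximal family $\mathcal G$ converges in measure.

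If it is not Cauchy in measure, there are $K_i\in\mathcal G$ with $|r-d|<1/i$ on $K_i$, and points $z_i,z_i'\in K_i$, such that no subsequence of $z_i-z_i'$ tends to $0$ in measure. The midpoint of $z_i$ and $z_i'$ lies in $K_i$. By the definition of $r$, there is $y_i$ for which $u_i=z_i-y_i$ and $v_i=z_i'-y_i$ satisfy
$$\|u_i\|,\ \|v_i\|<d+\tfrac1i,\qquad\tfrac12\|u_i+v_i\|>d-\tfrac1i.$$

For any seminorm $N$,
$$\frac{N(u)^2+N(v)^2}2-N\Big(\frac{u+v}2\Big)^2\ge\frac{(N(u)-N(v))^2+(N(u)+N(v)-N(u+v))^2}4.$$
Applying this to the three terms of (2.10), we get
$$\|u_i\|_1-\|v_i\|_1\to0,\qquad N_2(u_i)+N_2(v_i)-N_2(u_i+v_i)\to0.$$
Pass to a subsequence on which $\|u_i\|_1$ and $\|v_i\|_1$ tend to $t$. If $t=0$, we already have a contradiction, so let $t>0$.

Consider the functions $\hat u_i=(u_i,\|u_i\|_1)$ and $\hat v_i=(v_i,\|v_i\|_1)$, with values in the uniformly convex space $E\oplus_2\mathbb R$. Since $\int|\hat u_i+\hat v_i|\ge2N_2(u_i+v_i)$,
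$$\int_\Omega\big(|\hat u_i|+|\hat v_i|-|\hat u_i+\hat v_i|\big)\to0.$$
Nonzero vectors $e,f$ in a normed space satisfy
$$|e|+|f|-|e+f|\ge\min\{|e|,|f|\}\Big(2-\Big|\frac e{|e|}+\frac f{|f|}\Big|\Big).$$
For large $i$ we have $|\hat u_i|,|\hat v_i|\ge t/2$ everywhere. Uniform convexity therefore gives $\hat u_i/|\hat u_i|-\hat v_i/|\hat v_i|\to0$ in measure.

On the set where $|u_i|,|v_i|\le R$, the last coordinates of these unit vectors are bounded away from $0$. The complement of that set has measure $O(1/R)$, uniformly in $i$. Dividing first coordinates by last coordinates shows that $u_i/\|u_i\|_1-v_i/\|v_i\|_1\to0$ in measure. Hence $z_i-z_i'=u_i-v_i\to0$ in measure, a contradiction.

So $\mathcal G$ converges in measure to some $h=h(\mathcal G)$, which is integrable by Fatou's lemma. Put
$$a=a(\mathcal G)=\limsup_{y\to\mathcal G}\|y-h\|_1.$$

**Step 2.** We prove (A). Fix $x\in L_1(\Omega;E)$, $\delta>0$ and a set $D$ with $P(D)\le1/(2k)$. The measure of $B_y=\{|y-h|>\delta\}$ tends to $0$ along $\mathcal G$, and
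$$\int_{D\cup B_y}|x-y|\ge\int_D|x-h|+\|y-h\|_1-2\delta-2\int_{B_y}|x-h|.$$
It follows that
$$\limsup_{y\to\mathcal G}p_k(x-y)\ge p_{2k}(x-h)+a.\tag{2.12}$$
By (2.11), $r_{\mathcal G}(z)\ge\gamma_k(p_{2k}(z-h)+a)$. Apply (2.12) once more, to a maximal family $\mathcal G'$ with $x=h(\mathcal G)$ and with $2k$ in place of $k$. Letting $k\to\infty$ gives
$$\limsup_{z\to\mathcal G'}r_{\mathcal G}(z)\ge a(\mathcal G)+a(\mathcal G').$$
On the other hand, $r_{\mathcal G}(z)\le\|z-h\|_1+a$. Thus $d=2a$, and (A) follows.

**Step 3.** We prove (B). Let $d_0=d_{K_0}>0$ and $\varepsilon=\beta/8$. Choose $\mathcal G_1\ni K_0$ with $d(\mathcal G_1)<(1+\varepsilon)d_0$. By Step 2, it has a member $K_1\subset K_0$ on which
$$\|y-h(\mathcal G_1)\|_1<\tfrac12(1+\varepsilon)d_0.$$
Fix $x\in K_1$. Since $p_k(x-h(\mathcal G_1))\to0$, there is $J$ such that every $y\in K_1$ satisfies
$$\|x-y\|_1\le(1+\varepsilon)d_0,\qquad p_k(x-y)\le\tfrac34d_0\quad(k\ge J).$$
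Choose $\lambda\in(0,1)$ so small that
$$\gamma_J(1+\varepsilon\lambda)\le1-\frac\lambda4,\qquad q^2:=(1-\beta)(1+\varepsilon\lambda)^2+\beta\Big(1-\frac\lambda4\Big)^2<1.$$
The second requirement can be met because the derivative at $\lambda=0$ is $2(1-\beta)\varepsilon-\beta/2<0$.

Let $\mathcal G\ni K_1$ and $\eta>0$. Since $d=2a$, there is $w\in K_1$ with $\|w-y\|_1\le d+\eta$, $\mathcal G$-eventually. For $z=(1-\lambda)w+\lambda x\in K_1$ we then have, $\mathcal G$-eventually,
$$N_2(z-y)\le\|z-y\|_1\le(1+\varepsilon\lambda)d+\eta,\qquad p_k(z-y)\le\Big(1-\frac\lambda4\Big)d+\eta\quad(k\ge J).$$
Using the first estimate for $k<J$ and the second for $k\ge J$, we get $N_1(z-y)\le(1-\lambda/4)d+\eta$. Substituting into (2.10) and letting $\eta\to0$ gives $\inf_{K_1}r_{\mathcal G}\le qd$, which is (B). ∎

**Corollary 2.5.** *Let $X$ be one of the spaces in Theorems 2.3 and 2.4, with the norm given there.*

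*(I) Finitely many commuting self-mappings of a nonempty bounded closed convex subset of $X$ which are asymptotically nonexpansive in the intermediate sense have a common fixed point.*

*(II) Every self-mapping of such a set satisfying (1.4) has a fixed point.*

*(III) In (1.1), let $S:X\to X$ be continuous and of asymptotically nonexpansive type. Suppose that $D=A^{-1}F(T)$ is closed and convex, and that $S(D)\subset D$. Then $\Gamma\ne\emptyset$ if and only if some point of $D$ has a bounded $S$-orbit.*

**Proof.** Part (I) follows from Proposition 1.1(b). Since $\kappa_nt^{\alpha_n}\to t$ uniformly on bounded intervals, a mapping as in (II) is continuous and satisfies (1.2). So (II) follows from (I). For (III), apply Proposition 1.1(a) to $S|_D$; conversely, a point of $\Gamma$ has a constant orbit. ∎

**Remark 2.6.** Theorem 2.1 extends the existence results quoted from [4, 5, 6]. Theorem 2.3 extends Lin's theorem [10] from nonexpansive mappings to all continuous mappings satisfying (1.3).

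Two limits should be noted. The counterexample in Theorem 2.2 is shown to satisfy only (1.3), so we do not claim that the absence of $c_0$ is necessary for the smaller class (1.2) on weakly compact sets. We also do not know whether every separable space without $c_0$ has a renorming which works on all bounded closed convex sets, as $\ell_1$ and $L_1$ do.
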